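# The Price of Contraction in Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contractive diffusion probabilistic model amplifies score errors by at most an explicit factor, which we call its gain. We study the least gain with which a given distribution can be generated, over all nonlinear drifts and noise schedules. The known obstructions follow from the fact that the output is a Lipschitz function of Gaussian noise. We show that contraction costs more. In every dimension $d\ge2$, some compactly supported Lipschitz image of the Gaussian cannot be generated with bounded gain. For the uniform law on a planar arc of length $L$, such as the Swiss Roll, the least gain is exactly the Lipschitz bound $L/\sqrt{2\pi}$. For arcs in $\mathbb R^d$ whose length is at most $n$ times their thickness, the worst case exceeds this bound by a factor $1+\Theta(\log n/d)$ when $d^C\le n\le e^d$. In each fixed dimension $d\ge3$ the factor grows at least like a power of $n$, even for smoothed data and inverse-polynomial accuracy.

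## 1. Introduction

Diffusion probabilistic models (DPMs) produce samples by running a stochastic differential equation backward from noise to data [2]. Tang and Zhao [1] proposed choosing the forward drift so that this backward process is contractive, in order to keep score and discretization errors from accumulating. Their theory allows nonlinear drifts. Their examples are linear, and are rescalings of the variance exploding (VE) model.

Rescaling can make any sampler with Lipschitz drift contractive. What survives rescaling is the factor $G$ by which the contraction estimate converts a score error into a sampling error. We call it the *gain*, and ask:

*How small can the gain be for given data, when the drift and the noise schedule may be chosen freely?*

One obstruction is evident. The output of a sampler with gain $G$ is a $G$-Lipschitz function of its Gaussian noise, so it satisfies Gaussian isoperimetry. But a contractive sampler must also reach the data through a continuous motion in which no distance increases. Our finding is:

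*This motion imposes geometric constraints that Lipschitz generators do not face, and injecting noise does not remove them.*

The contributions are as follows.

**Methodology.** We define the *price* of a distribution as the least gain that permits arbitrary accuracy. Two lemmas relate it to the geometry of distance-decreasing motions, one for lower bounds and one for upper bounds.

**Theory.** Data of finite price whose support has empty interior lie on Lipschitz images of spheres. Consequently some Lipschitz images of the Gaussian have infinite price (Theorem 3). In the plane, we find the exact price of every law on an arc, and the price of every connected graph up to constants (Theorem 4). For arcs in high dimension we find the sharp order of the excess over the Lipschitz bound (Theorem 6). In fixed dimension $d\ge3$ the excess is unbounded (Theorem 7).

**Literature review.** One-sided Lipschitz bounds on diffusion drifts yield Lipschitz transport maps and functional inequalities [3, 4]. The recent work [5] does this for Hölder perturbations of strongly log-concave laws, which have convex support. Lower bounds for Lipschitz generators follow from isoperimetry [6]; they cannot separate a contractive sampler from a Lipschitz map. Topological limitations of ODE flows, and their removal by auxiliary coordinates, appear in [7].

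The closest results are geometric. Connelly, Demaine and Rote [8] proved that every simple planar polygonal arc can be straightened with no distance decreasing. Demaine and Eisenstat [9] showed that this fails for $d\ge3$, and that one extra dimension restores it. If only self-intersections are forbidden, chains never lock for $d\ge4$ [10]. These results concern rigid bars. Our lower bounds quantify how much the bars must stretch, allow noise, and prescribe only the law of the output.

Section 2 gives the definitions, and Section 3 states the results. Section 4 discusses linear drifts and linkages, and Section 5 concludes. Proofs are in the Appendix.

## 2. Background on contractive samplers

We write $\gamma_k$ for the standard Gaussian law on $\mathbb R^k$, $\mathsf N$ for the distribution function of $\gamma_1$, and $E_r$ for the closed $r$-neighborhood of a set $E$.

### 2.1. Samplers and their gain

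A *sampler* is a process in $\mathbb R^d$ of the form
$$dY_t=v(t,Y_t)\,dt+\bar\sigma(t)\,dB_t,\qquad 0\le t\le T,\qquad Y_0\sim\mathcal N(y_0,\sigma_0^2I).$$
The coefficients are measurable, $\bar\sigma\ge0$ and $v(\cdot,0)$ are bounded, and $v$ is Lipschitz in space uniformly in time, with any constant. The sampler comes with a bounded rate $\alpha(t)$, of either sign, such that
$$(x-y)\cdot(v(t,x)-v(t,y))\le-\alpha(t)|x-y|^2 .$$
Its *output* is $Y_T$, and its *gain* $G$ is defined by
$$G^2=\sigma_0^2\,e^{-2\int_0^T\alpha}+\int_0^T\bar\sigma^2(t)\,e^{-2\int_t^T\alpha}\,dt. \tag{2.1}$$

The backward process of [1] has $\bar\sigma(t)=\sigma(T-t)$ and $v(t,x)=-b(T-t,x)+\bar\sigma^2(t)s_\theta(T-t,x)$. In the notation of that paper, one may take $\alpha(t)=r_b(T-t)-L_s\bar\sigma^2(t)$. A score error $e_t$ moves the output by at most $G(\int\bar\sigma^2|e_t|^2dt)^{1/2}$. The two terms of (2.1) correspond to the initialization and score terms of the Wasserstein bound in [1].

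Replacing $Y_t$ by $c(t)Y_t$, with $c>0$ and $c(T)=1$, changes $\alpha$ to $\alpha-c'/c$ and preserves the output and the gain. The prior can also be produced by an initial phase without drift. So every sampler has a *normal form*, in which
$$\alpha=0,\qquad Y_0\text{ is deterministic},\qquad G^2=\int_0^T\bar\sigma^2(t)\,dt .$$

### 2.2. The price

For a law $\mu$ with finite second moment, its *price* is
$$\mathsf G(\mu)=\lim_{\varepsilon\downarrow0}\ \inf\{G:\text{ some sampler with gain }G\text{ has }W_2(Y_T,\mu)\le\varepsilon\}.$$
The price is lower semicontinuous in $W_2$, and $\mathsf G(\mathcal N(0,G^2I))\le G$.

### 2.3. Arcs

An *arc* of length $L$ is an injective unit-speed $C^1$ curve $\Gamma:[0,L]\to\mathbb R^d$. Its uniform law is denoted by $\mu_\Gamma$. It is *$\tau$-thick* if $\Gamma'$ is $(1/\tau)$-Lipschitz and
$$|\Gamma(s)-\Gamma(s')|\ge\tfrac12\min(|s-s'|,\tau).$$
The generator $g\mapsto\Gamma(L\,\mathsf N(g))$ sends $\gamma_1$ to $\mu_\Gamma$ with Lipschitz constant $L/\sqrt{2\pi}$. We measure the overhead of contraction by
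$$R_d(n)=\sup\Big\{\frac{\mathsf G(\mu_\Gamma)}{L/\sqrt{2\pi}}:\ \Gamma\text{ is a }\tau\text{-thick arc in }\mathbb R^d\text{ with }L\le n\tau\Big\},\qquad n\ge1 .$$

## 3. Theory for the price of contraction

### 3.1. From samplers to motions

A *contracting isotopy* is a continuous family of homeomorphisms of $\mathbb R^d$, starting at the identity, along which no distance increases.

**Lemma 1.** *Let $G=\mathsf G(\mu)<\infty$. There are a map $F:\mathbb R^d\to\operatorname{supp}\mu$ and a law $\nu$ with $F_\#\nu=\mu$ such that:*

1. *$F$ is a locally uniform limit of final maps of contracting isotopies.*
2. *$\int|x|^2d\nu\le dG^2$, and any disjoint Borel sets $A,B$ of positive mass satisfy*
$$\operatorname{dist}(A,B)\le G\big(-\mathsf N^{-1}(\nu(A))-\mathsf N^{-1}(\nu(B))\big). \tag{3.1}$$

The important point is that $F$ sends all of $\mathbb R^d$ into the support, including points that the sampler is very unlikely to visit.

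For the opposite direction, a *folding* of a Borel set $Z\subset\mathbb R^d$ is a family of maps $\phi_t:Z\to\mathbb R^d$, $0\le t\le1$, with $\phi_0=\mathrm{id}$, along which no distance increases. Each trajectory is required to be continuous, and $C^1$ outside a finite set of times.

**Lemma 2.** *If $\phi$ is a folding of $Z$ and $\nu(Z)=1$, then $\mathsf G((\phi_1)_\#\nu)\le\mathsf G(\nu)$.*

Both lemmas are proved in Appendix A.

The samplers behind our upper bounds are DPMs. The forward process first undoes an approximate folding, with the noise switched off. It then runs $dX=-X\,dt+\sqrt2\,G\,dB$, which preserves $\mathcal N(0,G^2I)$ and leaves (2.1) unchanged. The drift of the first phase depends on the data. Our lower bounds hold even when such dependence is allowed.

### 3.2. Singular data

**Theorem 3.** *Let $d\ge2$.*

1. *Suppose that $G=\mathsf G(\mu)<\infty$ and that $\operatorname{supp}\mu$ has empty interior. For every $u\ge0$, there is a $1$-Lipschitz map from the sphere of radius $G(\sqrt{2d}+u)$ in $\mathbb R^d$ into $\operatorname{supp}\mu$ whose image has mass at least $\mathsf N(u)$.*
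2. *There is a bounded $1$-Lipschitz map $S:\mathbb R^d\to\mathbb R^d$ with $\mathsf G(S_\#\gamma_d)=\infty$.*

The proof is in Appendix B. By part 1, such data are carried by a countably $(d-1)$-rectifiable set. The law in part 2 satisfies the Gaussian isoperimetric, log-Sobolev and Talagrand inequalities, so none of these implies a finite price.

### 3.3. Data in the plane

**Theorem 4.**

1. *Let $\Gamma$ be an arc in $\mathbb R^d$, let $Q:\mathbb R\to[0,L]$ be nondecreasing, and let $\mu=(\Gamma\circ Q)_\#\gamma_1$. Then $\mathsf G(\mu)\ge\operatorname{Lip}(Q)$, with equality if $d=2$. In particular $R_2(n)=1$.*
2. *Let $\mu$ be the normalized length measure on a connected finite union of segments in $\mathbb R^2$, of total length $L$. Then*
$$\frac{L}{8\pi}\le\mathsf G(\mu)\le\sqrt{\frac2\pi}\,L .$$

The proof is in Appendix C. Every law on an arc has the form in part 1. Thus the price of the Swiss Roll does not depend on how tightly it is wound. By contrast, a planar star with $N$ unit spokes has price of order $N$, although any two of its points are joined within it by a path of length at most $2$.

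### 3.4. Data in higher dimensions

Contraction is cheap when there are directions that the data barely use.

**Proposition 5.** *Let $S:\mathbb R^k\to\mathbb R^d$ be $K$-Lipschitz, and let $P$ be an orthogonal projection with a $k$-dimensional kernel. If $|Px-Py|\ge a|x-y|$ on the image of $S$, with $0<a\le1$, then $\mathsf G(S_\#\gamma_k)\le K/a$.*

In particular, appending $k$ zero coordinates to the data removes all overhead. The next theorem determines when arcs need no such help.

**Theorem 6.** *There are universal constants $c,C>0$ such that:*

1. *$R_d(n)\le(Cnd)^{2/(d-3)}$ for $d\ge4$.*
2. *$R_d(n)\ge1+c\min(1,\log n/d)$ for $d\ge3$ and $n\ge d^C$.*

*Consequently, for $d\ge4$,*
$$R_d(n)-1\asymp\frac{\log n}{d}\qquad\text{when }d^C\le n\le e^d .$$
*As $d\to\infty$, we have $R_d(n_d)\to1$ if and only if $\log n_d=o(d)$.*

Proposition 5 and the upper bound are proved in Appendix D, and the lower bound in Appendix E.

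In fixed dimension the overhead is unbounded. This is already visible at moderate accuracy and for smooth data.

**Theorem 7.** *Let $d\ge3$. There is $c_d>0$ with the following property. For every large integer $m$, there is a $c_d$-thick arc $\Gamma\subset\mathbb R^d$ of length $L\asymp_d m^d$ such that, for any $0\le\varsigma\le c_d/\sqrt{\log L}$, every sampler with*
$$W_2\big(Y_T,\ \mu_\Gamma*\mathcal N(0,\varsigma^2I)\big)\le L^{-5}$$
*has gain*
$$G\ge c_d\,L^{1+\frac1{d(d-1)}} .$$
*In particular $R_d(n)\gtrsim_d n^{1/(d(d-1))}$.*

The proof is in Appendix F. For $\varsigma>0$, these data have a positive density and a globally Lipschitz score, and they are an $L$-Lipschitz image of $\gamma_{d+1}$.

## 4. Connections with linear drifts and linkages

### 4.1. Linear drifts on the Swiss Roll

The bound in Theorem 4 is far beyond the reach of exact linear models. Consider the VE process $X_t=X_0+B_t$, of which scalar linear drifts are rescalings and time changes. Its score is $(m_t(x)-x)/t$, where $m_t(x)=\mathbb E[X_0\mid X_t=x]$.

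Suppose the support is compact and nonconvex. By Motzkin's theorem, some $x$ has two nearest points $a\ne b$ in the support. For $0<\theta<1$, the point $x_a=x+\theta(a-x)$ has the unique nearest point $a$, so $m_t(x_a)\to a$ as $t\downarrow0$. The same holds for $b$, and hence
$$\frac{(x_a-x_b)\cdot(m_t(x_a)-m_t(x_b))}{|x_a-x_b|^2}\longrightarrow\frac1\theta .$$
Since $\theta$ is arbitrary, the one-sided Lipschitz constant $\lambda(t)$ of the score satisfies $t\lambda(t)\to\infty$. The exact sampler run from a fixed noise level down to variance $\varepsilon$ therefore has gain growing faster than every power of $1/\varepsilon$.

### 4.2. Stretchable linkages

Suppose a segment of length $L'$ folds bijectively onto the arc of Theorem 7. Clip a Gaussian of standard deviation $L'$, centered at the midpoint, to this segment. By Lemma 2, its image on the arc has price at most $L'$, and it has mass at least $1/4$ at each end. Appendix F uses only condition (F.1), which this law satisfies. Hence
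$$L'\ge c_dL^{1+1/(d(d-1))}.$$
So the straightening theorem of [8] fails in every dimension $d\ge3$ even if the chain may lengthen by an arbitrary constant factor.

## 5. Conclusion

Contraction is a stronger requirement than Lipschitz dependence on the noise. It costs nothing extra for planar arcs, and asymptotically nothing for arcs of subexponential complexity in high dimension. It can cost a polynomial factor for arcs in fixed dimension, and it can be impossible for branched data. For data with a finite-dimensional Lipschitz generator, auxiliary coordinates remove the overhead.

Several questions remain. For fixed $d\ge4$, the growth exponent of $R_d(n)$ lies between $1/(d(d-1))$ and $2/(d-3)$, and we have not determined it. For $d=3$ we have no polynomial upper bound. Finally, our constructions do not address how the drift could be learned.

## Appendix

### A. Proofs of Lemmas 1 and 2

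Take a sampler in normal form and set $V(s,t)=\int_s^t\bar\sigma^2$. Let $\Phi_{s,t}$ be its random flow, and $\Psi_{s,t}$ the flow without noise. The noise is additive, so both are contracting isotopies as $t$ increases. We need three standard estimates.

*Isoperimetry.* Adding $h$ to the Brownian path moves $Y_t$ by at most $\int\bar\sigma|\dot h|\le G\|\dot h\|_{L^2}$. Gaussian isoperimetry [11] says that the Cameron–Martin $r$-enlargement of a set of measure $\mathsf N(a)$ has measure at least $\mathsf N(a+r)$. So the law of $Y_t$ satisfies (3.1). This property passes to weak limits, as one sees by applying it to small open neighborhoods of $A$ and $B$.

*Change of noise.* Let two solutions start from the same point at time $s$, with driving paths that differ by $\lambda$ times a Brownian motion. Itô's formula gives
$$\mathbb E|Y_t-Y_t'|^2\le\lambda^2d\,V(s,t). \tag{A.1}$$
In particular $\mathbb E|\Phi_{s,t}(x)-\Psi_{s,t}(x)|^2\le d\,V(s,t)$.

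*Harnack inequality.* If $V=V(s,t)>0$, then
$$\mathbb P(\Phi_{s,t}(y)\in A)^2\le e^{|x-y|^2/V}\,\mathbb P(\Phi_{s,t}(x)\in A). \tag{A.2}$$
This follows from the coupling of [12]. Push the solution from $x$ toward the solution from $y$ at speed $\bar\sigma^2|x-y|/V$ until they meet, which happens by time $t$. The corresponding Girsanov shift has energy at most $|x-y|^2/V$, and Cauchy–Schwarz gives (A.2).

**Proof of Lemma 1.** If $G=0$, then $\mu$ is a point mass by (A.1), and a constant map works. Otherwise take samplers in normal form with gains $G_k\to G$ and outputs converging to $\mu$. Write $E=\operatorname{supp}\mu$.

Fix $0<\delta<G^2/2$. For large $k$, choose $t_k$ with $V(t_k,T_k)=\delta$. Put $m_k=\Psi_{0,t_k}(Y_0)$ and $F_k(x)=\Psi_{t_k,T_k}(m_k+x)$, and let $\nu_k$ be the law of $Y_{t_k}-m_k$. Each $F_k$ is the final map of a contracting isotopy. By (A.1),
$$\int|x|^2d\nu_k\le dG_k^2,\qquad W_2\big((F_k)_\#\nu_k,Y_{T_k}\big)\le\sqrt{d\delta},\qquad \mathbb E|Y_{T_k}-F_k(0)|^2\le dG_k^2 .$$

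The probability that $Y_{T_k}\notin E_{\sqrt\delta}$ tends to zero, and $\nu_k$ gives mass at least $3/4$ to a fixed ball. Averaging (A.2) over starting points in that ball shows that
$$\mathbb P\big(\Phi_{t_k,T_k}(m_k+x)\notin E_{\sqrt\delta}\big)\longrightarrow0,$$
uniformly for bounded $x$. By (A.1), this random point lies within $2\sqrt{d\delta}$ of $F_k(x)$ with probability at least $3/4$. Hence, on any bounded set, $\operatorname{dist}(F_k(x),E)\le3\sqrt{d\delta}$ for large $k$.

Now let $\delta\downarrow0$ along a diagonal sequence. The theorems of Arzelà–Ascoli and Prokhorov give limits $F$ and $\nu$ with all the stated properties. ∎

**Proof of Lemma 2.** It suffices to carry any finitely many points $z_i\in Z$ arbitrarily close to $\phi_1(z_i)$ by a noiseless flow with $\alpha=0$. Indeed, such flow maps are $1$-Lipschitz, so we then obtain a sequence converging to $\phi_1$ on $Z$ and in $L^2(\nu)$. Appending these flows to samplers for $\nu$ does not change the gain.

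Put $z_i(t)=\phi_t(z_i)$. Points that meet stay together, so there are finitely many meeting times. These flows never enlarge an error, so we may omit short intervals around the meeting times and the nonsmooth times. We may therefore assume that the $z_i(t)$ are distinct and $C^1$ on a compact interval.

Replace $z_i(t)$ by $e^{-\epsilon t}z_i(t)$ with $\epsilon$ small. Then
$$(\dot z_i-\dot z_j)\cdot(z_i-z_j)\le-\epsilon|z_i-z_j|^2 .$$
By compactness there is $h>0$ such that $z_i(t)\mapsto z_i(t)+h\dot z_i(t)$ is $1$-Lipschitz for every $t$. Kirszbraun's theorem extends it to a $1$-Lipschitz map $P_t$ of $\mathbb R^d$.

The field $v_t=(P_t-\mathrm{id})/h$ has rate $\alpha=0$, is $(2/h)$-Lipschitz, and equals $\dot z_i(t)$ at $z_i(t)$. Freeze it on the intervals of a fine partition. The resulting flow deviates from $z_i(t)$ by at most $\int|v(t,z_i(t))-\dot z_i(t)|\,dt$, which tends to zero with the mesh. ∎

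### B. Proof of Theorem 3

**Part 1.** Take $F$ and $\nu$ from Lemma 1, and homeomorphisms $F_j\to F$. Let $B$ be the closed ball of radius $G(\sqrt{2d}+u)$ about the origin. Markov's inequality gives mass at least $1/2$ to the ball of radius $G\sqrt{2d}$, so (3.1) gives $\nu(B)\ge\mathsf N(u)$. It remains to show that $F(B)=F(\partial B)$.

Suppose $x\in B$ and $F(x)\notin F(\partial B)$. For large $j$, a fixed small ball $D$ around $F(x)$ misses $F_j(\partial B)$ and contains $F_j(x)$. Since $D$ is connected and $F_j$ is a homeomorphism, $D\subset F_j(B)$. In the limit, $D\subset F(B)\subset\operatorname{supp}\mu$, a contradiction.

**Part 2.** Fix $\beta$ with $1/d<\beta<1/(d-1)$. Choose disjoint balls $B(a_j,r_j)$ in a bounded set, with $2^k$ of them of radius $2^{-\beta k}$ for each $k\ge1$. This is possible because generation $k$ fits in a cube of side $O(2^{-(\beta-1/d)k})$, and these sides are summable. With distinct unit vectors $u_j$, put
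$$S(x)=\sum_j\big(r_j-|x-a_j|\big)_+\,u_j .$$
This map is $1$-Lipschitz. The support of $\mu=S_\#\gamma_d$ is the compact star $\bigcup_j[0,r_j]u_j$, which has empty interior. Every path in it between two different spokes passes through the origin.

Suppose the price $G$ is finite. The outer half of each spoke of generation $k$ has mass at least $c\,2^{-\beta dk}$. Apply part 1 with $u=C\sqrt k$ and $C$ large, so that the image of the sphere meets all these outer halves. Their preimages give $2^k$ points on the sphere at mutual geodesic distance at least $2^{-\beta k}$. Hence
$$2^k\le C'\big(1+G\sqrt k\,2^{\beta k}\big)^{d-1},$$
which fails for large $k$. ∎

### C. Proof of Theorem 4

**Lower bounds.** Let $\mu$ be supported on an arc and have finite price $G$. With $F,\nu$ from Lemma 1, the function
$$\ell=\Gamma^{-1}\circ F \tag{C.1}$$
is $1$-Lipschitz, because the image of a segment covers the subarc between the images of its endpoints. Suppose $Q(a)<Q(b)$. The sets $A=\{\ell\le Q(a)\}$ and $B=\{\ell\ge Q(b)\}$ have masses at least $\mathsf N(a)$ and $\mathsf N(-b)$. So (3.1) gives
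$$Q(b)-Q(a)\le\operatorname{dist}(A,B)\le G(b-a). \tag{C.2}$$

For part 2, apply Theorem 3 with $u=0$. A curve of length at most $4\pi G$ covers half the mass, so $4\pi G\ge L/2$.

**Upper bounds.** The theorem of [8] straightens any simple planar polygonal arc by a continuous, piecewise differentiable motion that preserves edge lengths and decreases no distance between vertices. The same then holds for all points on the edges. Indeed, their squared distances are affine functions of the squared vertex distances, with nonnegative coefficients on those that vary. The reversed motion is a folding of a segment onto the polygon.

Let $G=\operatorname{Lip}(Q)\in(0,\infty)$, the other cases being trivial. Inscribe a fine polygon in $\Gamma$. It is simple, and its arclength at parameter $s$ is a nondecreasing $1$-Lipschitz function $q(s)$. Linear interpolation from the identity to
$$x\mapsto\big(q(Q(x_1/G)),\,0\big)$$
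is a folding. Apply it to $\mathcal N(0,G^2I)$, followed by a rigid motion and the folding above. Lemma 2 and lower semicontinuity give $\mathsf G(\mu)\le G$.

For part 2, delete short intervals to obtain a tree. Take the boundary of a thin polygonal neighborhood of the tree, and delete one short piece of it. This gives simple polygonal arcs whose lengths tend to $2L$ and whose uniform laws tend to $\mu$. The preceding argument gives $\mathsf G(\mu)\le2L/\sqrt{2\pi}$. ∎

### D. Proofs of Proposition 5 and Theorem 6(1)

**Proof of Proposition 5.** We adapt the classical rotation through extra dimensions (see [13, 9]). Identify $\ker P$ with $\mathbb R^k$. An orthogonal projection is the final map of a folding, so the law of $(K/a)g$, with $g\sim\gamma_k$, has price at most $K/a$. Perform the following two motions in turn, for $0\le\theta\le\pi/2$:
$$\frac{K\cos\theta}{a}\,g+\frac{\sin\theta}{a}\,PS(g),\qquad\quad \sin\theta\,(I-P)S(g)+\sqrt{\frac{\cos^2\theta}{a^2}+\sin^2\theta}\ PS(g).$$
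For a pair of points, the squared distances are respectively
$$a^{-2}\big(K^2|\Delta g|^2\cos^2\theta+|P\Delta S|^2\sin^2\theta\big),\qquad a^{-2}|P\Delta S|^2\cos^2\theta+|\Delta S|^2\sin^2\theta .$$
Both are nonincreasing, and the second motion ends at $S(g)$. Apply Lemma 2. ∎

**Proof of Theorem 6(1).** We use a random projection, as in [14]. By thickness, the unit secant $\xi(s,s')$ is $(C/\tau)$-Lipschitz on $\{s<s'\}$. For $s'-s\le\tau$, this follows by writing it as the normalized average of $\Gamma'$. So for $0<a\le1$, the secants have an $(a/d)$-net of size at most $(Cnd/a)^2$.

Let $P$ project along a uniformly random direction. For a unit vector $\xi$, the variable $|P\xi|^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Thus $\mathbb P(|P\xi|\le b)\le b^{d-1}$. The probability that some secant has $|P\xi|<a$ is at most
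$$(Cnd/a)^2(a+a/d)^{d-1}\le e\,(Cnd)^2a^{d-3}.$$
This is below $1$ for $a=(2Cnd)^{-2/(d-3)}$. Apply Proposition 5 with $k=1$. ∎

### E. Proof of Theorem 6(2)

Here and in Appendix F we round polygons. Suppose that all edge lengths, and all distances between nonadjacent edges, are at least $\rho$, and that all interior angles are at least $\theta$. Replace each corner by the circular arc tangent to its edges at distance $\rho/4$ from the vertex. Its radius is at least $\rho\theta/8$, and the resulting arc is $c\rho\theta$-thick.

Constants in this section are universal. The arc will contain many near-diameters of the unit ball, whose centers cannot be separated without stretching them.

**Step 1: the arc.** Let $1\le k\le d$ and $r^2=k/(8d)$. Split the coordinates into at most $2d/k$ blocks of size at most $k$, and take a $\frac12$-net of the unit sphere of each block. This gives unit vectors $u_1,\dots,u_N$, with $2\le N\le d5^k$, such that
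$$\max_i|x\cdot u_i|\ge r\qquad\text{for every unit vector }x. \tag{E.1}$$

Put $\delta=\epsilon r^2$, for a small universal $\epsilon$, and $D=N/\delta$. Form a polygon whose vertices are chosen independently and uniformly within distance $\delta$ of
$$-De_1,\ -u_1,\ u_1,\ \dots,\ -u_N,\ u_N,\ De_1 .$$
Place $O(D/\rho)$ grid points on its edges, at fixed affine parameters and spacing at most $\rho/2$. Two given grid points on nonadjacent edges are within $2\rho$ with probability at most $(4\rho/\delta)^3$. For $\rho=c\delta^3/D^2$, a union bound gives a realization in which nonadjacent edges are $\rho$ apart.

All inner edges have length at most $3$, so the angles are then at least $c\rho$. Rounding gives an arc with $L/\tau\le(d5^k)^{C_0}$. It has disjoint straight pieces $[s_i^-,s_i^+]$ whose endpoints are within $2\delta$ of $-u_i$ and $u_i$. Moreover $|s_i^\pm/L-\frac12|\le C\delta$.

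We claim that $\mathsf G(\mu_\Gamma)>(1+\delta)L/\sqrt{2\pi}$. Taking $k=\min(d,\lfloor c\log n\rfloor)$ then proves the theorem.

**Step 2: lifting the pieces.** Suppose the claim fails, and use the function $\ell$ of (C.1). By (C.2) with $Q=L\,\mathsf N$, the sets $\{\ell\le s_i^-\}$ and $\{\ell\ge s_i^+\}$ are joined by a segment of length at most $2+C\delta$. On it choose, in order, points $a_i^-,o_i,a_i^+$ at which $\ell$ equals $s_i^-$, $(s_i^-+s_i^+)/2$ and $s_i^+$. Since $\ell$ is $1$-Lipschitz,
$$|a_i^\pm-o_i|\le1+C\delta,\qquad |o_i-o_j|\ge1\quad(i\ne j).$$

Move these points by a contracting isotopy whose final map is within $\delta$ of $F$ on them. They end within $C\delta$ of $-u_i,0,u_i$. The diameter of $\{o_i\}$ falls continuously from at least $1$ to at most $C\delta$. Stop when it equals $\sqrt\delta$, keep the same names for the points, and put $b_i^\pm=a_i^\pm-o_i$. Every distance lies between its initial and final values. So, for signs $p,q$,
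$$|b_i^p|^2\le1+C\delta,\qquad |a_i^p-o_j|^2\ge1-C\delta,\qquad |a_i^p-a_j^q|^2\ge|pu_i-qu_j|^2-C\delta. \tag{E.2}$$

**Step 3: inner products.** The parallelogram identity and (E.2) give $|b_i^++b_i^-|^2\le C\delta$. Expanding the second inequality of (E.2) gives $b_i^p\cdot(o_j-o_i)\le C\delta$ for both signs. The sum of these two numbers is at least $-C\delta$, so each is $O(\delta)$. Thus
$$|b_i^p\cdot(o_j-o_l)|\le C\delta\qquad\text{for all }i,j,l. \tag{E.3}$$
Expanding the third inequality now gives $b_i^p\cdot b_j^q-pq\,u_i\cdot u_j\le C\delta$. The sum over the four sign choices is $(b_i^++b_i^-)\cdot(b_j^++b_j^-)\ge-C\delta$. Hence
$$|b_i^+\cdot b_j^+-u_i\cdot u_j|\le C\delta. \tag{E.4}$$

**Step 4: a topological obstruction.** Let $e$ be the unit direction of a diameter of $\{o_i\}$. By (E.3), $|b_i^+\cdot e|\le C\sqrt\delta$ for all $i$. For a unit vector $x$, define weights
$$\lambda_i(x)\ \propto\ \operatorname{sign}(x\cdot u_i)\,\big(|x\cdot u_i|-r/2\big)_+,\qquad\sum_i|\lambda_i(x)|=1 .$$
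By (E.1) they are well defined, continuous and odd, and $|\sum\lambda_iu_i|\ge r/2$.

As in the classical computation of the widths of a ball, apply the Borsuk–Ulam theorem to the projection of $\sum\lambda_i(x)b_i^+$ on $e^\perp$. For some $x$ this sum is parallel to $e$, so its norm is at most $C\sqrt\delta$. By (E.4),
$$r^2/4\le\Big|\sum\lambda_iu_i\Big|^2\le\Big|\sum\lambda_ib_i^+\Big|^2+C\delta\le C'\delta .$$
This contradicts $\delta=\epsilon r^2$ for small $\epsilon$. ∎

### F. Proof of Theorem 7

Constants in this section depend only on $d$, and $m$ is large.

**Step 1: the weave.** For $q\in\{1,\dots,m\}^d$ and $1\le i\le d$, mark the point
$$x_i(q)=q+\tfrac{i-1}d(1,\dots,1).$$
A *rod* of direction $i$ is the segment through the $m$ points $x_i(q)$ obtained by varying $q_i$ alone. Join the $m^{d-1}$ rods of direction $i$ into one back-and-forth path, using unit edges of the same shifted lattice.

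A point of the $i$-th lattice graph has at least $d-1$ coordinates congruent to $(i-1)/d$ modulo $1$. Since $d\ge3$, different lattice graphs are at distance at least $1/d$.

Each path ends at two corners of its cube. Lead these ends outward, and join the $d$ paths in series outside the cubes, within a ball of radius $Cm$ and with constant clearance. Add initial and final straight tails of length $m^d$, pointing in the directions $-e_1$ and $e_1$. Round the corners, moving each marked point by at most $1/4$ so that it stays on the arc.

The resulting arc is $\tau$-thick with $\tau\ge c$, has length $L\asymp m^d$, and contains the rods as disjoint subarcs. We take $\tau\le1$ and put $\eta=\tau/20$. The accuracy hypothesis implies
$$\mathbb P(Y_T\notin\Gamma_\eta)\le CL^{-10},\qquad \mathbb P(\pm\,Y_T\cdot e_1\ge m^d/2)\ge c. \tag{F.1}$$
We use nothing else about the output.

For $y\in\Gamma_{2\eta}$, let $\ell(y)$ be the parameter of a nearest point of $\Gamma$. Thickness gives
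$$|\ell(y)-\ell(y')|\le10\eta\qquad\text{if }y,y'\in\Gamma_{2\eta}\text{ and }|y-y'|\le\eta. \tag{F.2}$$

**Step 2: a short chain whose image traverses the weave.** Put the sampler in normal form. By (A.1) and (F.1), $G\ge cL$. We may assume $G\le L^{7/6}$, since otherwise the theorem holds. Set
$$K=\kappa\,m^{d/(d-1)},$$
where $\kappa\le1$ is a constant fixed at the end. The constants below do not depend on $\kappa$. Choose $t_0$ with $V(t_0,T)=K^2$, and write $\Phi=\Phi_{t_0,T}$.

We use the Gaussian rotation of Maurey and Pisier [15]. Let $B'$ be an independent Brownian motion, $N=\lceil L^3\rceil$ and $\theta_j=\pi j/(2N)$. Let $Z_j$ be the state at time $t_0$ of the sampler driven by $B\cos\theta_j+B'\sin\theta_j$. Each $Z_j$ has the law of $Y_{t_0}$, the family is independent of $\Phi$, and $Z_0$ is independent of $Z_N$.

With positive probability, the following hold together:

- (a) $|Z_{j+1}-Z_j|\le\eta$ for all $j$, and $\sum_j|Z_{j+1}-Z_j|\le CG$.
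- (b) $\Phi(B(Z_j,2K))\subset\Gamma_{2\eta}$ for all $j$.
- (c) $\Phi(Z_0)\cdot e_1\le-m^d/4$ and $\Phi(Z_N)\cdot e_1\ge m^d/4$.

For (c), note that $\Phi(Z_j)$ differs from $\Psi_{t_0,T}(Z_j)$ by $O(K)=o(L)$ in $L^2$, by (A.1). The latter points are independent for $j=0,N$. So (c) has probability bounded below, by (F.1).

For (a), (A.1) gives $\mathbb E|Z_{j+1}-Z_j|^2\le CG^2/N^2$. The first condition fails with probability $O(G^2/N)=o(1)$. The second fails with arbitrarily small probability if its constant is large.

For (b), let $|y|\le2K$. By (A.2), Jensen's inequality and (F.1),
$$\mathbb P\big(\Phi(Z_j+y)\notin\Gamma_\eta\big)\le CL^{-5}.$$
Take a union bound over $j$ and over an $\eta$-net of $B(0,2K)$. Since $K^d\le CL^{3/2}$, (b) fails with probability $O(NK^dL^{-5})=o(1)$.

Fix an outcome satisfying (a)–(c).

**Step 3: lifting the marked points.** By (F.2), the sequence $\ell(\Phi(Z_j))$ moves from the initial tail to the final tail in steps of at most $10\eta$. Let $z_i(q)$ be the first $Z_j$ at which it reaches or passes the parameter of $x_i(q)$. Put $f_i(t,q)=\Phi_{t_0,t}(z_i(q))$. Then
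$$|f_i(T,q)-q|\le C. \tag{F.3}$$

From now on, $\mathbb E$ averages over uniform $q$, and $q^{(i)}$ is $q$ with its $i$-th coordinate resampled. Different rods use nonoverlapping portions of the chain. By (a) and contraction,
$$\mathbb E|f_i(t,q)-f_i(t,q^{(i)})|\le CG/m^{d-1}\qquad(t_0\le t\le T). \tag{F.4}$$

Suppose $|z_1(q)-z_1(q')|\le2K$. By (b), the segment between these points is mapped into $\Gamma_{2\eta}$. By (F.2), the parameters of $x_1(q)$ and $x_1(q')$ then differ by at most $CK$. So a ball of radius $K$ contains $f_1(t_0,q)$ for at most $CK$ values of $q$.

**Step 4: an intermediate time.** Let $\psi_z(x)=(K-|x-z|)_+$ and
$$M(t)=\max_z\mathbb E\,\psi_z(f_1(t,q)).$$
This function is continuous. Step 3 gives $M(t_0)\le CK^2/m^d<K/2$, and (F.3) gives $M(T)\ge K-Cm>K/2$. Fix $t$ with $M(t)=K/2$.

Some ball of radius $K$ contains half of the points $f_1(t,q)$. Hence some ball $B(z,K/4)$ contains a fraction at least $c$ of them. Put $g_i(q)=\psi_z(f_i(t,q))$. Then $\mathbb Eg_1\le K/2$, while $g_1\ge3K/4$ with probability at least $c$. For independent $q,q'$, it follows that
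$$\mathbb E|g_1(q)-g_1(q')|\ge cK. \tag{F.5}$$

**Step 5: neighboring rods stay together.** For $0<\rho<K$, the set $\Sigma_\rho=\Phi_{t,T}(\partial B(z,\rho))$ is a $1$-Lipschitz image of a sphere, so it is covered by $CK^{d-1}$ unit balls.

Suppose $\partial B(z,\rho)$ separates $f_1(t,q)$ from $f_i(t,q)$. Since $\Phi_{t,T}$ is a homeomorphism, $\Sigma_\rho$ separates $f_1(T,q)$ from $f_i(T,q)$. By (F.3), it then passes within distance $C$ of $q$. This can happen for at most $CK^{d-1}$ values of $q$. Integrating over $\rho$ gives
$$\mathbb E|g_i(q)-g_1(q)|\le CK^d/m^d=C\kappa^{d-1}K. \tag{F.6}$$

Pass from $q$ to $q'$ one coordinate at a time. At step $i$, replace $g_1$ by $g_i$ using (F.6), change the coordinate using (F.4), and return to $g_1$ using (F.6). Comparing with (F.5),
$$cK\le C\kappa^{d-1}K+CG/m^{d-1}.$$
For small $\kappa$, this gives
$$G\ge c'Km^{d-1}\asymp m^{d+\frac1{d-1}}\asymp L^{1+\frac1{d(d-1)}} .$$
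The bound on $R_d(n)$ follows by taking $\varsigma=0$ and $m^d\asymp n$. ∎
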